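\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sel}{\mathsf{Select}}
\newcommand{\Gos}{\mathsf{Gossip}}
\newcommand{\Zoom}{\mathsf{Zoom}}
\newcommand{\Avg}{\mathsf{Avg}}
\newcommand{\Grad}{\mathsf{Grad}}

\begin{document}
\title{Minimax Rates for Asynchronous Decentralized Learning under Impulsive Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jeong, Zecchin and Kountouris gave an $O(T^{-1/4})$ stationarity bound for $T$ rounds of decentralized learning with random links, stragglers, stale gradients and Gaussian channel noise. Later work on noisy links reached $O(T^{-1/3})$. We attain the centralized rate $O(1/\sqrt{mT})$ on $m$ devices, and $O(1/T)$ with exact gradients. This holds with signals of bounded amplitude, even if the channel noise has infinite variance and only a moment of order $\beta\in(1,2]$. More generally, we bound the number of rounds for all tail indices in $(1,2]$ of the channel noise and of the gradient noise. For equal straggling probabilities and small target error, a lower bound for all randomized algorithms matches every term up to a power of $\log m$. The bounds show that interference adds a term of order $T^{-\beta/(\beta+1)}$, and a $1/T$ term that grows with the network as $m^{(2-\beta)/(\beta-1)}$.
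\end{abstract}

\section{Introduction}
Wireless devices can train a common model without a server by mixing their local information over the air. In such a network links come and go, devices miss computation deadlines, and every received sum is noisy. Jeong, Zecchin and Kountouris \cite{jzk} treated these impairments together. For smooth non-convex losses, their Theorem~1 bounds the average squared gradient norm of asynchronous decentralized stochastic gradient descent (DSGD) by $O(T^{-1/4})$. For closely related noise models, DIMIX \cite{dimix} achieves every exponent below $1/3$. TiCoPD \cite{ticopd} achieves $O(T^{-1/3})$ on random graphs, and $O(1/\sqrt{mT})$ when the links are noiseless. We know of no better published rate for non-convex losses over random noisy links, although $O(1/T)$ is known under strong convexity \cite{vra}. All these guarantees need channel noise of finite variance. Wireless interference, however, is often impulsive and is modeled by stable laws, under which the known rates of server-based analog learning deteriorate with the tail index \cite{yang}. Near-optimal decentralized methods for heavy-tailed \emph{gradient} noise \cite{wll} assume exact communication.

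In this paper, we determine how many rounds are needed when all these impairments are present and both kinds of noise may have infinite variance. We give an algorithm whose leading error term is free of the channel noise, the connectivity and the staleness, and whose rate has no logarithm of $T$. It uses no feedback link, reliable side channel or common randomness. We then prove a lower bound of the same form, for algorithms with arbitrary encoders and decoders. The two bounds differ only in that the consensus rate $p$ is replaced by $p/\ln^2(em)$.

Several ingredients are borrowed. Damped gossip and bounded transmissions appear in \cite{kar,dasarathan}, zooming in \cite{carli}, and modulo transmission in \cite{moniqua}. That linear analog coding can be suboptimal for optimization was shown for a single link in \cite{jha}. The binary tree schedule comes from differential privacy \cite{dwork}, where it has been combined with gradient differences and normalized steps \cite{arora}. Batches proportional to device speed are used in \cite{tyurin}. The lower bound uses the chain function of \cite{carmon}, the masked oracle of \cite{arjevani,zhang}, the splitting of the chain among devices \cite{detag}, and unbiased erasures as in \cite{huang}. The new parts are an averaging scheme whose cost stops growing polynomially once the accuracy passes $1/m$, and a multilevel noise that hides what a small group of devices has learned.

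\section{System Model}
There are $m\ge2$ devices, and device $i$ has a loss $f_i:\R^d\to\R$. They seek a common approximate stationary point of $f=\frac1m\sum_if_i$.
\begin{assumption}\label{a:loss}
Each $f_i$ is $L$-smooth, $\norm{\nabla f_i(0)}\le G$, and $f(0)-\inf f\le\Delta$.
\end{assumption}
We fix tail indices $\alpha,\beta\in(1,2]$ and write $\alpha'=\alpha/(\alpha-1)$ and $\beta'=\beta/(\beta-1)$. Constants $c,C>0$ depend only on $\alpha,\beta$ and may change between occurrences. A bar denotes an average over devices, $\Lambda=\ln(em)$, and $\norm{X}_{L^2}=(\E\norm{X}^2)^{1/2}$. Each round has a computation phase followed by a communication phase. ``The past'' means all earlier events, including any hidden state of the environment.

\subsection{Computation model}
In each round every device holds a query point of its choice. Unless it straggles, it receives one \emph{delivery}: a stochastic gradient $g_i(\theta)$, computed from a fresh independent sample at its current query point or at an earlier one.
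\begin{assumption}\label{a:comp}
The following hold.
\begin{itemize}
\item $\E g_i(\theta)=\nabla f_i(\theta)$ and $\E\norm{g_i(\theta)-\nabla f_i(\theta)}^\alpha\le\sigma^\alpha$ for all $\theta$.
\item The set of stragglers in a round is independent of the past and contains $i$ with probability $\rho_i<1$. Different devices may straggle dependently.
\item After a device changes its query point, only its next $\tau$ deliveries may refer to earlier points.
\end{itemize}
\end{assumption}
The last condition covers delays of at most $\tau$ rounds. With $\tau=1$ it also covers a straggler that finishes an old computation arbitrarily late. We put
\[
q_i=1-\rho_i,\qquad q_{\min}=\min_iq_i,\qquad H=\Big(\frac1m\sum_iq_i^{1-\alpha}\Big)^{1/(\alpha-1)}.
\]

\subsection{Communication model}
In round $t$, device $i$ sends $x_i^t\in[-1,1]^d$ and obtains
\begin{equation}\label{eq:channel}
y_i^t=\sum_jw_{ij}^tx_j^t+n_i^t .
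\end{equation}
This is the input--output relation of one communication phase in \cite{jzk}, with an amplitude limit added. The limit rules out defeating the noise by amplification.
\begin{assumption}\label{a:comm}
The matrix $W^t=(w^t_{ij})$ is doubly stochastic and independent of the past, which includes the signals $x_j^t$. For some $p\in(0,1]$,
\[
\E\norm{W^tu-\bar u\mathbf 1}^2\le(1-p)\norm{u-\bar u\mathbf 1}^2\qquad\text{for all }u\in\R^m .
\]
Given the past and $W^t$, the vectors $n_1^t,\dots,n_m^t$ are independent and centered, and each coordinate has $\beta$-th absolute moment at most $\sigma_w^\beta$.
\end{assumption}
The noises of \cite{jzk} correspond to $\alpha=\beta=2$, and then $\sigma_w^2$ is the inverse peak signal-to-noise ratio. Symmetric stable interference of index larger than one is covered by any $\beta$ below its index. The devices know the constants in the assumptions, but need not know $W^t$ or its law.

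\section{Asynchronous Decentralized Tree Descent}
The method is built from an averaging routine and a gradient routine. Each lasts a predetermined number of rounds, so no device waits for another. Both use a rule from \cite{ny}: given five vectors, $\Sel$ returns the one around which the smallest ball contains three of the five.

\emph{Clipped gossip.} The procedure $\Gos(a;v)$ takes $a\in[-1,1]^m$ and $v\in(0,1]$. Let
\begin{equation}\label{eq:gossip}
\lambda=\ln\frac m{v^2},\qquad N_v=\Big\lceil\frac\lambda p+\Big(\frac{2\lambda\sigma_w}p\Big)^{\beta'}v^{1-\beta'}\Big\rceil,\qquad \zeta=\frac{\lambda}{pN_v}.
\end{equation}
Start from $u_i=a_i$. In each of $N_v$ rounds, device $i$ sends $u_i/2$ and replaces $u_i$ by the projection of $(1-\zeta)u_i+2\zeta y_i$ onto $[-2,2]$. It returns $u_i$.

\emph{Zooming.} The procedure $\Zoom(a;v)$, for $v\le1/2$, has $S=\lceil\log_2(1/v)\rceil$ stages. Put $a^0=a$, $r_k=2^{-k}$ and $v_k=2^{k/2}v$. At stage $k=0,\dots,S-1$ and for $h\in\{0,1\}$, let $Q_{h,i}$ be a point of the grid $r_k(10\mathbb Z+5h)$ nearest to $a_i^k$. For each $h$, run $\Gos$ with parameter $v_k$ on the residuals $(a_i^k-Q_{h,i})/(5r_k)$, and call the outputs $u_{h,i}$. Device $i$ picks, before these runs, an index $h(i)$ with $|a_i^k-Q_{h(i),i}|\le2.5r_k$. It sets
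\[
a_i^{k+1}=Q_{h(i),i}+5r_ku_{h(i),i},
\]
and finally returns $a_i^S$.

\emph{Averaging.} Consider first scalars $a_i\in[-1,1]$ and an accuracy $\delta\in(0,1]$. If $\delta\ge1/m$, run $\Zoom(a;\delta/2)$. Otherwise let $n=\lceil\log_2(1/(m\delta))\rceil$ and expand
\begin{equation}\label{eq:digits}
a_i=\sum_{l=1}^n2^{-l}b_{il}+2^{-n}a_i',\qquad b_{il}\in\{-1,1\},\quad|a_i'|\le1 .
\end{equation}
Each device estimates $\bar b_l$ by the median of $2n+1$ runs of $\Zoom(\cdot\,;c_0/m)$, rounded to $\frac1m\mathbb Z$, where $c_0$ is a small constant. It estimates $\bar a'$ by one such run and recombines the estimates as in \eqref{eq:digits}. In both cases the whole computation is done five times and $\Sel$ is applied.

For vectors we use Kashin's representation \cite{lv}. There is an absolute constant $C_K$ and, for every $d$, a matrix $V\in\R^{d\times2d}$ with orthonormal rows, such that every $a\in\R^d$ equals $Vb$ for some $b$ with $\norm b_\infty\le C_K\norm a/\sqrt d$. Given $\norm{a_i}\le R$, the routine $\Avg(a;R,\delta)$ applies the scalar scheme to these coefficients, measured in units of $C_KR/\sqrt d$, in two batches of $d$. Each device multiplies its result by $V$ and projects it onto the ball of radius $R$.

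\emph{Gradient differences.} Suppose device $j$ holds points $\theta_j,\theta_j'$ such that $D_j=\nabla f_j(\theta_j)-\nabla f_j(\theta'_j)$ has norm at most $R$. For $\eta>0$ let
\begin{equation}\label{eq:batch}
M_\eta=H\Big(\frac\sigma\eta\Big)^{\alpha'},\qquad
b=\Big\lceil\frac{M_\eta}m+\frac{\Lambda\sigma_w}pM_\eta^{1/\beta}+\frac{4\tau+8\ln(e+R/\eta)}{q_{\min}}\Big\rceil,\qquad
\mu=\max\Big\{1,\frac{M_\eta}b\Big\}.
\end{equation}
In $\Grad(\theta,\theta';R,\eta,\delta)$, device $j$ queries each point for a window of $b$ rounds and drops the first $\tau$ deliveries of each window. If both windows had at least $bq_j/2$ deliveries, it forms the difference of the two sample means. Otherwise it uses $0$. It projects this vector onto the ball of radius $R+\mu\eta$, and the devices run $\Avg$ with that radius and accuracy $\min\{\delta,1/\mu\}$. All of this is done five times and $\Sel$ is applied. The one-point version $\Grad(\theta;R,\eta,\delta)$ uses a single window and has $D_j=\nabla f_j(\theta_j)$.

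Algorithm~\ref{alg} calls these routines along a binary tree. For $k\ge1$, let $2^{\ell(k)}$ be the largest power of two dividing $k$, and let $k^-=k-2^{\ell(k)}$. Step $k$ is computed from step $k^-$. Long jumps are rare, so they can be made accurate enough for the errors along any chain of jumps to be summable.

\begin{algorithm}[h]
\caption{Asynchronous Decentralized Tree Descent}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\epsilon>0$. Set $K=\lceil L\Delta/\epsilon^2\rceil$, $\eta_\ell=2^{-\ell/(2\alpha')}\epsilon$, $\delta_\ell=2^{-\ell}\Lambda/(\Lambda+\ell)^2$.
\STATE $\theta_i^0=0$ for all $i$, and $s^0=\Grad(\theta^0;G,\epsilon,\min\{1,\epsilon/G\})$
\FOR{$k=1,\dots,K-1$, with $\ell=\ell(k)$,}
\STATE $a_i=\sum_{k^-\le r<k}s_i^r/\norm{s_i^r}$ for all $i$, where $0/0=0$
\STATE $\theta^k=\theta^{k^-}-(\epsilon/L)\,\Avg(a;2^\ell,\delta_\ell)$
\STATE $s^k=s^{k^-}+\Grad(\theta^k,\theta^{k^-};2^\ell\epsilon,\eta_\ell,\delta_\ell)$
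\ENDFOR
\STATE Device 1 draws $\hat k$ uniformly from the $\lceil K/2\rceil$ indices $k<K$ with the smallest $\norm{s_1^k}$
\STATE \textbf{return} $(\hat\theta_1,\dots,\hat\theta_m)=\Avg\big((m\theta_1^{\hat k},0,\dots,0);\,mK\epsilon/L,\,1/(mK)\big)$
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
We analyze the two routines and then state the upper and lower bounds. Every lemma holds for each device $i$, conditionally on the past at the start of the procedure.

\subsection{Effect of Communication Failures}
The error of clipped gossip splits into a small part and a part that nearly cancels across devices.
\begin{lemma}\label{l:gossip}
The outputs of $\Gos(a;v)$ can be written as $u_i=\bar a+\xi_i+e_i$, where $\E|\xi_i|^\beta\le2v$ and $\E|e_i|\le3v$. For every set $I$ of devices fixed before the run,
\[
\E\Big|\frac1m\sum_{j\in I}\xi_j\Big|\le2v^{1/\beta}m^{-1/\beta'} .
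\]
\end{lemma}
\begin{proof}See Appendix \ref{p:gossip}.\end{proof}
Zooming passes this cancellation on to the individual devices, although impulses throw some of them into the wrong grid cell.
\begin{lemma}\label{l:zoom}
The outputs of $\Zoom(a;v)$ satisfy $\E|a_i^S-\bar a|\le C(v+v^{1/\beta}m^{-1/\beta'})$.
\end{lemma}
\begin{proof}See Appendix \ref{p:zoom}.\end{proof}
At accuracy of order $1/m$, the mean of a digit can be recovered exactly. Beyond this point further accuracy is cheap.
\begin{lemma}[Averaging inequality]\label{l:avg}
The outputs $\hat a_i$ of $\Avg(a;R,\delta)$ satisfy $\norm{\hat a_i}\le R$ and $\norm{\hat a_i-\bar a}_{L^2}\le C\delta R$. The routine takes at most $CN(\delta)$ rounds, where
\[
N(\delta)=\Big[\frac{\Lambda^2}p+\Big(\frac{\Lambda\sigma_w}p\Big)^{\beta'}\min\Big\{\frac1\delta,m\Big\}^{\beta'-1}\Big]\ln^2\Big(e+\frac1{m\delta}\Big).
\]
\end{lemma}
\begin{proof}See Appendix \ref{p:avg}.\end{proof}

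\subsection{Effect of Computation Failures}
Stragglers and stale deliveries shrink the usable batches. Small batches produce large local values, which use up the amplitude range of the channel. The window length in \eqref{eq:batch} balances the two costs.
\begin{lemma}\label{l:grad}
The outputs $\hat D_i$ of either version of $\Grad$ satisfy $\norm{\hat D_i-\bar D}_{L^2}\le C(\eta+\delta R)$. The number of rounds is at most
\[
C\Big[\frac{M_\eta}m+\frac{\Lambda\sigma_w}pM_\eta^{1/\beta}+\frac{\tau+\ln(e+R/\eta)}{q_{\min}}+N(\delta)\Big].
\]
\end{lemma}
\begin{proof}See Appendix \ref{p:grad}.\end{proof}

\subsection{Convergence Guarantee}
With $M=H(\sigma/\epsilon)^{\alpha'}$, define
\begin{equation}\label{eq:Gamma}
\Gamma(p,\epsilon)=\frac Mm+\frac{\sigma_w}pM^{1/\beta}+\Big(\frac{\sigma_w}p\Big)^{\beta'}m^{\beta'-2}+\frac1p+\frac{\tau+1}{q_{\min}},
\qquad\tilde p=\frac p{\Lambda^2}.
\end{equation}
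\begin{theorem}\label{t:upper}
Let Assumptions \ref{a:loss}--\ref{a:comm} hold and let $\epsilon>0$. In every dimension, Algorithm~\ref{alg} with input $c\epsilon$ stops after at most
\[
C\Big(\frac{L\Delta}{\epsilon^2}+m\ln^2\Big(e+\frac G\epsilon\Big)\Big)\,\Gamma(\tilde p,\epsilon)
\]
rounds. For all $i,j$, its outputs satisfy $\E\norm{\nabla f(\hat\theta_i)}^2\le\epsilon^2$ and $\E\norm{\hat\theta_i-\hat\theta_j}^2\le\epsilon^2/L^2$. The gradient bound also holds at the average of the outputs.
\end{theorem}
\begin{proof}See Appendix \ref{p:upper}.\end{proof}

In the converse, an algorithm is any collection of measurable rules that choose each device's queries, signals and output from its own observations and a common random seed.
\begin{theorem}\label{t:lower}
Let all $\rho_i$ be equal, $L\Delta\ge Cm\epsilon^2$, $G\ge Cm\epsilon$, and
\[
T\le c\,\frac{L\Delta}{\epsilon^2}\,\Gamma(p,\epsilon).
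\]
In every sufficiently large dimension and for every $T$-round algorithm, there is an instance satisfying Assumptions \ref{a:loss}--\ref{a:comm} on which $\E\norm{\nabla f(\hat\theta_i)}^2>\epsilon^2$ for every $i$.
\end{theorem}
\begin{proof}See Appendix \ref{p:lower}.\end{proof}

For equal $\rho_i$, the theorems therefore agree within a factor $C\Lambda^{2\beta'}$ once $\epsilon$ is small. The threshold on $\epsilon$ does not involve $\sigma,\sigma_w,p,\rho_i$ or $\tau$. For gradients of finite variance ($\alpha=2$) and large $T$, Theorem~\ref{t:upper} reads
\begin{equation}\label{eq:rate}
\E\norm{\nabla f(\hat\theta_i)}^2\le C\bigg[\sqrt{\frac{L\Delta H\sigma^2}{mT}}
+(H\sigma^2)^{\frac1{\beta+1}}\Big(\frac{L\Delta\sigma_w}{\tilde pT}\Big)^{\frac\beta{\beta+1}}
+\frac{L\Delta}T\Big(\Big(\frac{\sigma_w}{\tilde p}\Big)^{\beta'}m^{\frac{2-\beta}{\beta-1}}+\frac1{\tilde p}+\frac{\tau+1}{q_{\min}}\Big)\bigg].
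\end{equation}
Since $\beta/(\beta+1)>1/2$, the first term leads for every $\beta>1$. It depends on the stragglers through the mean $H$ of $1/(1-\rho_i)$, not through the worst device. The time average in \cite{jzk} is the same criterion for the network average at a uniformly random round. Thus \eqref{eq:rate} improves $T^{-1/4}$ to $T^{-1/2}$ and needs a gradient bound only at the origin. It also remains valid for $\beta<2$, where the bounds of \cite{jzk,dimix,ticopd} do not apply.

Some limits should be noted. The guarantee concerns a new algorithm, not DSGD. Our staleness condition replaces the trajectory condition of \cite[Assumption~2]{jzk}, and neither implies the other. The parameter $\sigma_w$ refers to the worst receiver, whereas \cite{jzk} averages over receivers. Finally, the second and third terms of \eqref{eq:Gamma} are shown to be necessary for the class in Assumption~\ref{a:comm}, using noise whose law depends on the algorithm and its past. They may be improvable for a particular law such as the Gaussian. The other three terms are necessary even without channel noise.

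\section{Conclusion}
We have characterized, up to logarithms of the network size, the round complexity of non-convex decentralized learning with random links, equally likely stragglers, stale gradients and heavy-tailed noise. Interference with any moment above the first leaves the centralized leading term intact. Its tail index sets the exponent of the second term and the growth of the third with $m$. We have not removed the logarithms, and we have not proved a matching lower bound for unequal straggling probabilities.

\appendix
We use three facts throughout.

(F1) For $r\in(1,2]$ and martingale differences $X_k$ in a Euclidean space, $\E\norm{\sum_kX_k}^r\le2\sum_k\E\norm{X_k}^r$. This is the von Bahr--Esseen inequality. It follows by induction because $x\mapsto\norm x^{r-2}x$ is $(r-1)$-H\"older with constant $2^{2-r}$.

(F2) Suppose five successive estimates of $x$ each have mean error at most $\eta$, given the earlier ones. Then $\Sel$ has $L^2$ error at most $C\eta$. Indeed, if three estimates lie within $r$ of $x$, the selected ball has radius at most $2r$ and contains one of those three. So the error exceeds $3r$ with probability at most $10(\eta/r)^3$, and we integrate this tail.

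(F3) Future mixing matrices and straggler sets are independent of the present history. Conditioning on their entire sequences therefore preserves the assumptions on the channel noise and the gradient samples.

\subsection{Proof of Lemma \ref{l:gossip}}\label{p:gossip}
Write $N=N_v$, $A_t=(1-\zeta)I+\zeta W^t$ and $z^t=2\zeta n^t$ for $0\le t<N$. By \eqref{eq:gossip}, $\zeta\le1$, and each $z_j^t$ has conditional $\beta$-th moment at most $(2\zeta\sigma_w)^\beta\le v/N$. The recursion is $u^{t+1}=A_tu^t+z^t-o^t$, where $o^t$ is the amount removed by the projection. The matrices $P_t=A_{N-1}\cdots A_t$, with $P_N$ the identity, are doubly stochastic. We have $u^N=\bar a\mathbf 1+\xi+e$ with
\[
\xi=\sum_tP_{t+1}z^t,\qquad e=(P_0a-\bar a\mathbf 1)-\sum_tP_{t+1}o^t .
\]
Condition on the matrices. The rows of $P_{t+1}$ are probability vectors, so (F1) gives $\E|\xi_i|^\beta\le2v$. In $\sum_{j\in I}\xi_j$, each of the $mN$ noise variables has a coefficient in $[0,1]$. Its $\beta$-th moment is thus at most $2mv$, which gives the bound for $I$.

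To bound the projections, let $F(u)=(|u|-1)_+^\beta$. This function is convex, has slope at least one in absolute value outside $[-2,2]$, and satisfies $F(u+z)\le F(u)+F'(u)z+2|z|^\beta$ by the H\"older property in (F1). Hence, entry by entry,
\[
F(u^{t+1})+|o^t|\le F(A_tu^t+z^t)\le A_tF(u^t)+F'(A_tu^t)z^t+2|z^t|^\beta .
\]
Multiply by $P_{t+1}$, sum over $t$ and take expectations. The $F$ terms telescope, $F(u^0)=0$, and the linear terms are centered. This leaves $\E\sum_t(P_{t+1}|o^t|)_i\le2v$.

Finally, convexity and Assumption~\ref{a:comm} show that $A_t$ contracts the expected squared disagreement by $1-\zeta p$. So $\E\norm{P_0a-\bar a\mathbf 1}^2\le me^{-\lambda}=v^2$, and $\E|e_i|\le3v$. \qed

\subsection{Proof of Lemma \ref{l:zoom}}\label{p:zoom}
Let $\xi_j^k,e_j^k$ be the errors of device $j$ in run $h(j)$ of stage $k$. Define sets of lost devices by $B_0=\emptyset$ and
\[
B_{k+1}=B_k\cup\{j:|\xi_j^k+e_j^k|>1/20\}.
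\]
Let $b_k=|B_k|/m$ and $E_k=\{b_k\le1/40\}$. These events decrease with $k$. Lemma~\ref{l:gossip}, Markov's inequality and the geometric growth of $v_k$ give
\begin{equation}\label{eq:lost}
\Pr(j\in B_k)\le Cv_k,\qquad\E b_k\le Cv_k,\qquad\Pr(E_k^c)\le Cv_k .
\end{equation}
Define centers by $z_0=0$ and $z_{k+1}=z_k+\frac1m\sum_{j\notin B_k}(a_j^k-z_k)$, so that $z_1=\bar a$. Let $\mathcal I_k$ be the statement that $|a_j^k-z_k|\le r_k$ for all $j\notin B_k$. It holds for $k=0$.

Assume $\mathcal I_k$ and $E_k$. Take $j\notin B_k$ and put $Q=Q_{h(j),j}$. Every device outside $B_k$ has its value within $4.5r_k$ of $Q$, so $Q$ is also its nearest point on grid $h(j)$. All residuals are at most $5r_k$, and $|Q-z_k|\le3.5r_k$. Therefore
\begin{equation}\label{eq:stage}
a_j^{k+1}-z_{k+1}=5r_k(\xi_j^k+e_j^k)+\omega_j,\qquad|\omega_j|\le8.5r_kb_k .
\end{equation}
For $j\notin B_{k+1}$ this is at most $r_k/4+r_k/4=r_{k+1}$ in absolute value. By induction, $E_k$ implies \eqref{eq:stage} and $\mathcal I_{k+1}$.

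The increment $z_{k+2}-z_{k+1}$ is the sum of \eqref{eq:stage} over $j\notin B_{k+1}$, divided by $m$. The complement of $B_k$ splits according to $h(j)$ into two sets fixed before the stage, and Lemma~\ref{l:gossip} bounds the sum of $\xi_j^k$ over each. Removing the newly lost devices costs at most
\[
\E\big[|\xi_j^k|\,1\{j\in B_{k+1}\}\big]\le(2v_k)^{1/\beta}(Cv_k)^{1/\beta'}\le Cv_k
\]
per device, by H\"older's inequality. Together with \eqref{eq:lost}, this gives
\begin{equation}\label{eq:drift}
\E\big[1_{E_k}|z_{k+2}-z_{k+1}|\big]\le Cr_k\big(v_k+v_k^{1/\beta}m^{-1/\beta'}\big).
\end{equation}

Fix $i$, and let $k^*$ be the largest $k\le S$ for which $E_k$ holds and $i\notin B_k$. We have $|a_i^{k^*}-z_{k^*}|\le r_{k^*}$ and $|z_0-z_1|\le r_0$. Also, $|a_i^{k+1}-a_i^k|\le12.5r_k$ always. Hence
\[
|a_i^S-\bar a|\le27r_{k^*}+\sum_{k<S}1_{E_k}|z_{k+2}-z_{k+1}| .
\]
By \eqref{eq:lost}, $\E r_{k^*}\le r_S+C\sum_{k<S}r_kv_{k+1}\le Cv$. Summing the geometric series in \eqref{eq:drift} completes the proof. \qed

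\subsection{Proof of Lemma \ref{l:avg}}\label{p:avg}
Every call of $\Zoom$ has $v\ge c/m$. Its number of stages and its values of $\lambda$ are then at most $C\Lambda$. Summing \eqref{eq:gossip} over the stages bounds its duration by $C[\Lambda^2/p+(\Lambda\sigma_w/p)^{\beta'}v^{1-\beta'}]$. There are $O(1)$ successive calls if $\delta\ge1/m$, and $O(n^2)$ otherwise. This gives the round count.

Consider scalar inputs. If $\delta\ge1/m$, Lemma~\ref{l:zoom} gives mean error $C\delta$. Otherwise, choose $c_0$ so that one run has mean error at most $1/(20m)$. The median of $2n+1$ runs errs by $x$ or more with probability at most
\[
\binom{2n+1}{n+1}(20mx)^{-(n+1)}\le(5mx)^{-(n+1)} .
\]
Since $\bar b_l\in\frac1m\mathbb Z$, a rounded error of at least $j/m$, with $j\ge1$, requires an unrounded error of at least $j/(2m)$. The mean rounded error is thus at most $\frac1m\sum_{j\ge1}(2/(5j))^{n+1}\le C2^{-n}/m\le C\delta$. The remainder in \eqref{eq:digits} contributes at most $2^{-n}/(20m)\le\delta$. So the mean error is again $C\delta$. In both cases (F2) gives $L^2$ error $C\delta$.

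For vectors, the mean squared errors of the $2d$ coefficients add up to at most $C\delta^2R^2$. Neither multiplication by $V$ nor projection onto a ball containing $\bar a$ increases the error. \qed

\subsection{Proof of Lemma \ref{l:grad}}\label{p:grad}
Consider one of the five repetitions. By the Chernoff bound, device $j$ has too few deliveries with probability at most $2e^{-bq_j/8}\le2\eta/R$. It then errs by at most $R$, so these events contribute at most $2\eta$ to the mean error.

Otherwise it keeps at least $bq_j/2-\tau\ge bq_j/4$ deliveries per window, none of them stale. Let $\xi_j$ be its sampling error in this case, and $0$ in the former case. Given the straggler sets, the $\xi_j$ are independent and centered. By (F1), $\E\norm{\xi_j}^\alpha\le4\sigma^\alpha(bq_j/4)^{1-\alpha}$. Therefore
\[
\frac1m\sum_j\E\norm{\xi_j}^\alpha\le16\sigma^\alpha(H/b)^{\alpha-1}\le16\eta^\alpha\mu^{\alpha-1}.
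\]
Since $\mu\le m$, another use of (F1) gives $\E\norm{\bar\xi}^\alpha\le32\eta^\alpha$. The projection moves the vector of device $j$ by at most $(\norm{\xi_j}-\mu\eta)_+\le\norm{\xi_j}^\alpha(\mu\eta)^{1-\alpha}$, which contributes at most $16\eta$. By Lemma~\ref{l:avg}, averaging adds at most $C\min\{\delta,1/\mu\}(R+\mu\eta)\le C(\delta R+\eta)$. Now (F2) gives the error bound.

The duration is at most $C(b+N(\delta)+N(1/\mu))$. If $\mu=1$, then $N(1/\mu)\le N(\delta)$. Otherwise $\mu=M_\eta/b$, and \eqref{eq:batch} gives $\mu\Lambda\sigma_w/p\le M_\eta^{1/\beta'}$. Using $\mu\le m$ again,
\[
N(1/\mu)\le C\Big[\frac{\Lambda^2}p+\Big(\frac{\Lambda\sigma_w}p\Big)^{\beta'}\mu^{\beta'-1}\Big]\le C\Big[N(\delta)+\frac{\Lambda\sigma_w}pM_\eta^{1/\beta}\Big].
\]
This proves the round count. \qed

\subsection{Proof of Theorem \ref{t:upper}}\label{p:upper}
We run the algorithm with input $\epsilon$ and prove the error bounds with $C\epsilon$. Rescaling $\epsilon$ then gives the theorem.

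\emph{Tracking.} Lemma~\ref{l:avg} gives $\norm{\theta_i^k-\theta_i^{k^-}}\le2^{\ell(k)}\epsilon/L$ surely, and hence $\norm{\theta_i^k}\le k\epsilon/L$. So all radii in Algorithm~\ref{alg} are valid. Define the virtual iterates
\[
\vartheta^k=-\frac\epsilon{Lm}\sum_{r<k}\sum_i\frac{s_i^r}{\norm{s_i^r}},\qquad0\le k\le K .
\]
Along the chain $k,k^-,(k^-)^-,\dots,0$, each value of $\ell$ occurs at most once. Moreover, $\sum_\ell2^\ell\delta_\ell\le2$ and $\sum_\ell\eta_\ell\le C\epsilon$. Telescoping along the chain, and using Lemmas \ref{l:avg} and \ref{l:grad} with Minkowski's inequality, we get
\[
\norm{\theta_i^k-\vartheta^k}_{L^2}\le\frac{C\epsilon}L,\qquad\Big\lVert s_i^k-\frac1m\sum_j\nabla f_j(\theta_j^k)\Big\rVert_{L^2}\le C\epsilon .
\]
By smoothness, both $e_i^k=\norm{s_i^k-\nabla f(\vartheta^k)}$ and $\tilde e^k=\norm{s_1^k-\nabla f(\theta_1^k)}$ have $L^2$ norm at most $C\epsilon$.

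\emph{Descent.} For all vectors $g,s$ we have $\langle g,s/\norm s\rangle\ge\norm g-2\norm{s-g}$. Thus
\[
f(\vartheta^{k+1})\le f(\vartheta^k)-\frac\epsilon L\big(\norm{\nabla f(\vartheta^k)}-2\bar e^k\big)+\frac{\epsilon^2}{2L}.
\]
Summing gives, on every sample path,
\[
\frac1K\sum_{k<K}\norm{\nabla f(\vartheta^k)}\le\frac32\epsilon+\frac2K\sum_{k<K}\bar e^k .
\]
Hence $Z=\frac1K\sum_{k<K}\norm{s_1^k}$ satisfies $\norm Z_{L^2}\le C\epsilon$. The choice of $\hat k$ ensures $\norm{s_1^{\hat k}}\le2Z$ and $\E(\tilde e^{\hat k})^2\le\frac2K\sum_k\E(\tilde e^k)^2$. So $\norm{\nabla f(\theta_1^{\hat k})}_{L^2}\le C\epsilon$. The last call of $\Avg$ gives $\norm{\hat\theta_i-\theta_1^{\hat k}}_{L^2}\le C\epsilon/L$ for every $i$. All the error bounds follow.

\emph{Duration.} At most $2^{-\ell}K$ steps have $\ell(k)=\ell$. Since $M_{\eta_\ell}=2^{\ell/2}M$, the loop takes at most
\begin{equation}\label{eq:loop}
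CK\sum_{\ell\ge0}2^{-\ell}\Big[2^{\ell/2}\Big(\frac Mm+\frac{\Lambda\sigma_w}pM^{1/\beta}\Big)+\frac{\tau+1+\ell}{q_{\min}}+N(\delta_\ell)\Big]
\end{equation}
rounds. We have $\ln(e+1/(m\delta_\ell))\le C(1+\ell)$, so the first part of $N(\delta_\ell)$ contributes at most $C\Lambda^2/p$ to the sum. The second part is $(\Lambda\sigma_w/p)^{\beta'}Y_\ell$, where
\[
Y_\ell=\min\{1/\delta_\ell,m\}^{\beta'-1}\ln^2(e+1/(m\delta_\ell)).
\]
Recall that $\beta'\ge2$. For $2^\ell\le m$ we use $Y_\ell\le C\delta_\ell^{1-\beta'}\le C(2^\ell\Lambda)^{\beta'-1}$. For $2^\ell>m$ we use $Y_\ell\le Cm^{\beta'-1}(1+\ell)^2$. This gives $\sum_\ell2^{-\ell}Y_\ell\le C\Lambda^{\beta'}m^{\beta'-2}$, so \eqref{eq:loop} is at most $CK\Gamma(\tilde p,\epsilon)$.

By Lemma~\ref{l:grad}, the initialization takes at most $Cm\ln^2(e+G/\epsilon)\Gamma(\tilde p,\epsilon)$ rounds. The last call takes at most $CN(1/(mK))\le C(K+m)\Gamma(\tilde p,\epsilon)$ rounds, because $\ln^2(e+K)\le CK$ and $m\ln^2(e+K)\le C(K+m\Lambda^2)$. \qed

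\subsection{Proof of Theorem \ref{t:lower}}\label{p:lower}
Let $q_i=q$, so that $H=1/q$. Let $X$ be the largest of the five terms of $\Gamma(p,\epsilon)$. We speak of Cases 1--5 according to its position in \eqref{eq:Gamma}.

\emph{Step 1: losses and oracle.} By \cite[Lemmas 1--3]{carmon}, for every $K$ there is a smooth function $F=\sum_{l=1}^K\phi_l$ on $\R^K$ with the following properties.
\begin{itemize}
\item The term $\phi_l$ depends only on $z_{l-1},z_l$, and $\phi_1$ only on $z_1$. Its first and second derivatives are bounded by an absolute constant. For $l\ge2$ it vanishes when $|z_{l-1}|\le1/2$.
\item $F(0)-\inf F\le12K$ and $\norm{\nabla F}\le23\sqrt K$.
\item If $|z_K|<1$, then some $l$ has $|z_l|<1$ and $|\partial_lF(z)|>1$.
\end{itemize}
Take two disjoint groups of $n$ devices, where $n=1$ in Case 3 and $n=\lfloor m/2\rfloor$ otherwise. The devices of one group \emph{own} the odd indices $l\le K$, and those of the other group own the even ones. Let $U=(u_1,\dots,u_K)\in\R^{d\times K}$ have orthonormal columns. Put $R=230\sqrt K$, $\omega=(1+\norm x^2/R^2)^{1/2}$, $\psi(x)=x/\omega$, $z=U^\top\psi(x)$, and
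\[
\hat f_i(x)=\frac mn\sum_{l\text{ owned by }i}\phi_l(z)+\frac{\norm x^2}{10}.
\]
The average of these functions is $\hat f=F(z)+\norm x^2/10$. The Jacobian of $\psi$ is $(I-\psi\psi^\top/R^2)/\omega$. It has norm at most $1/\omega$ and is $C/R$-Lipschitz. So $\hat f_i$ is $(C_1m/n)$-smooth for an absolute constant $C_1$.

As in \cite{carmon}, $|z_K|<1$ implies $\norm{\nabla\hat f(x)}>1/2$. Indeed, if $\norm x\ge R/2$, the norm is at least $23\sqrt K(1-2/\sqrt5)$. If $\norm x<R/2$, the index $l$ above gives
\[
|\langle u_l,\nabla\hat f(x)\rangle|\ge\frac2{\sqrt5}\Big(1-\frac1{20}\Big)-\frac{\sqrt5}{10}>\frac12 .
\]
Now set
\[
f_i(\theta)=4\epsilon\gamma\hat f_i(\theta/\gamma),\qquad\gamma=\frac{4C_1m\epsilon}{nL},\qquad K=\Big\lfloor\frac{nL\Delta}{192C_1m\epsilon^2}\Big\rfloor .
\]
Assumption~\ref{a:loss} holds, since $\norm{\nabla f_i(0)}\le Cm\epsilon$. With $x=\theta/\gamma$, we have $\norm{\nabla f(\theta)}>2\epsilon$ whenever $|z_K|<1$.

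Let $l^*$ be the largest index with $|z_{l^*}|>1/4$, or $0$ if there is none. Terms with $l>l^*+1$ have zero gradient. The oracle returns $\nabla f_i$ with the contribution of $\phi_{l^*+1}$ multiplied by $B/\pi_0$, where $B$ is a fresh Bernoulli$(\pi_0)$ coin. It is unbiased. In Cases 3--5 take $\pi_0=1$, so that it is exact. In Cases 1 and 2 its error has $\alpha$-th moment at most $(C\epsilon)^\alpha\pi_0^{1-\alpha}$, so $\pi_0=\min\{1,(C\epsilon/\sigma)^{\alpha'}\}$ is admissible. Then $\pi:=q\pi_0\le C/M$.

In Cases 1--4 the devices straggle independently and nothing is stale. In Case 5 they all straggle together. There, delivery number $a$ refers to the query held in the round of delivery $a-\tau$, or to the first query if $a\le\tau$. Assumption~\ref{a:comp} holds in all cases.

\emph{Step 2: levels and coupled runs.} Each device has a nondecreasing level $\ell_i$, initially $0$, which depends on the random coins but not on $U$. A delivery that refers to a query made at level $l$ raises the level to $\max\{\ell_i,l+1\}$ if $B=1$ and the device owns $l+1$.

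We run copies $j=0,\dots,K$ of the algorithm with the same seed and coins. Let $U_l$ be $U$ with all columns after the $l$-th set to zero. In copy $j$, a delivery to device $i$ is computed with $U_{\min\{j,\ell_i\}}$ in place of $U$, where $\ell_i$ is the level after that delivery. Write $x_i^{(j)}$ for the signals of copy $j$ in the current round.

In Cases 4 and 5 there is no channel noise. The matrix $W^t$ is $\mathbf 1\mathbf 1^\top/m$ with probability $p$, and the identity otherwise. In the first event, all levels are raised to their maximum.

In Cases 1--3, let $W^t=(1-p)I+p\mathbf 1\mathbf 1^\top/m$. Let $a_l$ be the fraction of devices with level at least $l$ at transmission time. Only indices $l\ge1$ with $a_l>0$ are used below. With $\nu=\sigma_w/(8p)$ and an integer $J\ge0$ chosen in Step 4, put
\[
\kappa_l=1\quad(l\le J),\qquad\kappa_{J+h}=\min\big\{1,(2^ha_{J+h}/\nu)^{\beta'}\big\}\quad(h\ge1).
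\]
Draw independent Bernoulli$(\kappa_l)$ coins $\chi_{il}$. In copy $j$, device $i$ receives
\begin{equation}\label{eq:multi}
y_i^{(j)}=(1-p)x_i^{(j)}+p\bar x^{(0)}+p\sum_{l\le j}\frac{\chi_{il}}{\kappa_l}\big(\bar x^{(l)}-\bar x^{(l-1)}\big).
\end{equation}
Its level is raised to the largest $l$ with $\chi_{il}=1$, if that is higher.

In all cases, induction over the phases gives two invariants.
\begin{itemize}
\item[(a)] Copy $j$ depends on $U$ only through $u_1,\dots,u_j$.
\item[(b)] Device $i$ has the same history in all copies $j\ge\ell_i$.
\end{itemize}
By (b), $\norm{\bar x^{(l)}-\bar x^{(l-1)}}_\infty\le2a_l$. For $j=K$, \eqref{eq:multi} is the channel \eqref{eq:channel} with noise
\[
n_i=p\sum_l(\chi_{il}/\kappa_l-1)\big(\bar x^{(l)}-\bar x^{(l-1)}\big).
\]
Given the past of all copies, these vectors are independent and centered. Since $\E|\chi_{il}/\kappa_l-1|^\beta\le2\kappa_l^{1-\beta}$, (F1) bounds the $\beta$-th moment of each coordinate by
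\[
4(2p)^\beta\sum_{l:\kappa_l<1}a_l^\beta\kappa_l^{1-\beta}\le4(2p\nu)^\beta\sum_{h\ge1}2^{-h\beta}\le\sigma_w^\beta .
\]
The actual instance uses the true oracle and these same noise vectors. It satisfies Assumption~\ref{a:comm} for every fixed $U$.

\emph{Step 3: reduction to the levels.} Draw $U$ uniformly, and condition on the seed and all coins. By (a) and (b), a query or output made in copy $K$ at level $l$ is a function of $u_1,\dots,u_l$. Given these columns, each $u_k$ with $k>l$ is uniform on the unit sphere of their orthogonal complement. Since $\norm\psi\le R$, Chebyshev's inequality gives $\Pr(|z_k|>1/4)\le16R^2/(d-K)$. There are at most $m(T+1)K$ such events. For large $d$, with probability at least $3/4$ none of them occurs.

In that case a query made at level $l$ has $l^*\le l$. The true answer to it involves only $u_1,\dots,u_l$, and also $u_{l+1}$ if $B=1$ and the device owns $l+1$. It therefore equals the answer in copy $K$. By induction, the actual run coincides with copy $K$.

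Let $\ell_{\max}$ be the largest level after $T$ rounds, and suppose that
\begin{equation}\label{eq:goal}
\E\ell_{\max}\le K/4 .
\end{equation}
Then with probability at least $1/2$ all actual outputs have $|z_K|\le1/4$, and hence gradient norm above $2\epsilon$. Some fixed $U$ has the same property, which proves the theorem.

\emph{Step 4: growth of the levels.} It remains to prove \eqref{eq:goal}.

\emph{Cases 1 and 2.} Fix a threshold $\varrho\in(0,1]$ and let
\[
\Phi=\frac1m\sum_i8^{\ell_i-J}\,1\{\ell_i>J\}.
\]
Start with $J=0$. Before each transmission, and once at the end, increase $J$ in unit steps until $\Phi\le\varrho$. Each step lowers $\Phi$ by at least $7\varrho/8$, and finally $\ell_{\max}\le J+\log_8m$. At transmission time $a_{J+h}\le8^{-h}\varrho$. As $\beta'\ge2$, a communication phase raises $\Phi$ in expectation by at most
\[
\sum_{h\ge1}8^h(4^{-h}\varrho/\nu)^{\beta'}\le(\varrho/\nu)^{\beta'}=:D .
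\]
In a computation phase each level rises by one with probability at most $\pi$. This raises $\Phi$ in expectation by at most $8\pi(1+\E\Phi)\le8\pi(2+D)$. Since $\Phi$ starts at zero and stays nonnegative, its total decrease is at most its total increase. Thus $\E J\le CT(\pi+D)/\varrho$.

In Case 1 take $\varrho=1/m$. Then $\Phi\le\varrho$ forces $\Phi=0$, so the noise vanishes and $D$ can be replaced by $0$. In Case 2 take $\varrho=\nu M^{-1/\beta'}$, so that $D=1/M$. Here $\varrho\le1$, because the second term of \eqref{eq:Gamma} is at least the third. In both cases $\E\ell_{\max}\le\log_8m+CT/X$.

\emph{Case 3.} Let $J$ be the largest $l$ for which some coin $\chi_{il}$ has so far equaled $1$, or $0$ if there is none. No device owns two consecutive indices. So every level is at most $J+1$, and only the single owner of $J+1$ can be at that level. Hence $a_{J+1}\le1/m$, and in each round $J$ rises by one with probability at most $m(2/(m\nu))^{\beta'}\le C/(mX)$. This gives $\E\ell_{\max}\le1+CT/(mX)$.

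\emph{Cases 4 and 5.} In Case 4, a device gains at most one level between successive mixing rounds, so $\E\ell_{\max}\le1+pT$. In Case 5, the largest level after delivery $a$ exceeds that after delivery $a-\tau-1$ by at most one, so $\E\ell_{\max}\le1+qT/(\tau+1)$. Both bounds equal $1+T/X$.

Now $T\le5cXL\Delta/\epsilon^2$. The number $K$ is of order $L\Delta/(m\epsilon^2)$ in Case 3 and of order $L\Delta/\epsilon^2$ otherwise. For small $c$, the term containing $T$ is therefore at most $K/8$ in every case. The condition $L\Delta\ge Cm\epsilon^2$ makes the remaining term at most $K/8$. This proves \eqref{eq:goal}. \qed

\end{document}
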